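# Smoothing Rounded Data with Spline Functions

Claude

*Autonomous unpublished manuscript*

## Generalized Cross-Validation When the Errors Are Not Random

**Summary.** The optimality theory of generalized cross-validation (GCV) assumes random errors. The errors in a rounded table are not random, since they are determined by the function being estimated. We give conditions under which GCV is nevertheless asymptotically optimal for such data, and we locate the precision at which it ceases to be so.

Let $y_i$ be $g(t_i)$ rounded to the nearest multiple of $\delta$, $i=1,\dots,n$. Let $R(\lambda)$ be the true mean square error of the smoothing spline of degree $2m-1$, and let $\hat\lambda$ be a global minimizer of the GCV function. We prove three results.

(i) Let $m=2$ and $t_i=i/n$. Let $g$ be analytic, with $g''$ and $g'''$ nowhere zero and with the inverse function of $g'$ not a polynomial. Then $R(\hat\lambda)/\min R\to1$ along *every* sequence of tables with $n^{5/2}\delta\to\infty$ and $\delta\le n^{-1-\eta}$, $\eta>0$ fixed. No probability enters this statement.

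(ii) Let $m\ge2$, let the mesh be regular, and let $g\in W_2^{(m)}$ not be a polynomial of degree less than $m$. If $n^m\delta\to\infty$ and $n\delta\log^2n\to0$, the same limit holds for $g$ plus a quadratic polynomial, in measure with respect to the three coefficients.

(iii) If $m\ge2$, $t_i=i/n$, $\delta\to0$ and $n\delta\to\infty$, then $R(\hat\lambda)/\min R\to\infty$ for every $g\in W_2^{(m)}$ with $g'\ne0$ almost everywhere.

*Subject Classifications:* 65D10, 62G08, 11L07.

## 1. Introduction

Suppose that a function $g$ on $[0,1]$ has been tabulated at $t_1<\dots<t_n$ to precision $\delta=\delta_n$. The data are

$$y_i=g(t_i)+\varepsilon_i,\qquad \varepsilon_i=\delta\,\psi\big(g(t_i)/\delta\big),\tag{1.1}$$

where $\psi(u)$ is the integer nearest to $u$, minus $u$. Ties may be broken in any way. The smoothing spline is the minimizer, over the Sobolev space $W_2^{(m)}$, of

$$\frac1n\sum_{i=1}^n(f(t_i)-y_i)^2+\lambda\int_0^1 f^{(m)}(t)^2\,dt .$$

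Its vector of values on the mesh is $A(\lambda)y$ for a symmetric matrix $A(\lambda)$. We use the same letter for a function and for its vector of values. The true mean square error and the GCV function are

$$R(\lambda)=\frac1n\|A(\lambda)y-g\|^2,\qquad V(\lambda)=\frac{n^{-1}\|(I-A(\lambda))y\|^2}{[n^{-1}\operatorname{Tr}(I-A(\lambda))]^2}.\tag{1.2}$$

Both extend continuously to $[0,\infty]$. Throughout, $\hat\lambda$ is any minimizer of $V$ on $[0,\infty]$.

Craven and Wahba [3] proposed $\hat\lambda$ as an estimate of the minimizer of $R$ that needs no knowledge of the size of the errors. For uncorrelated random errors of variance $\sigma^2$, the expectation of $R(\lambda)$ is

$$\rho(\lambda)=b^2(\lambda)+\sigma^2\mu_2(\lambda),\qquad b^2=\frac1n\|(I-A)g\|^2,\quad \mu_r=\frac1n\operatorname{Tr}A^r .\tag{1.3}$$

Their main theorem says that a minimizer of the expectation of $V$ asymptotically minimizes $\rho$. Optimality of the data-driven choice was established for independent errors by Speckman [16] and Li [11, 12]. Recent work, such as Jahn and Kirilin [9], also assumes random noise. Some hypothesis on the errors is needed. Cross-validation undersmooths positively correlated errors (Hart [7]), and in ill-posed problems no rule that ignores the error level can converge for all small deterministic errors (Bakushinskii [1]).

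The most familiar errors of numerical analysis, those in (1.1), fall outside this theory. It is customary to treat them as white noise of variance

$$\sigma^2=\delta^2/12,$$

and from now on $\sigma^2$ and $\rho$ are *defined* by this formula and (1.3). The custom has been examined for random signals and for special inputs such as sinusoids; see Bennett [2], Sripad and Snyder [17], Gray [5], and Jimenez, Wang and Wang [10]. Güntürk [6] applied exponential sums to quantization errors in sigma-delta modulation. For our purpose it is not enough that the correlation at each fixed lag tend to zero. GCV must resolve differences in $V$ that are far smaller than $\sigma^2$, so the correlations must cancel across a window whose length may be a power of $n$. We know of no earlier optimality theorem for GCV with the errors (1.1).

We say that GCV is *efficient* along a sequence of tables if

$$\frac{R(\hat\lambda)}{\min_\lambda R(\lambda)}\to1,\qquad \frac{R(\hat\lambda)}{\min_\lambda\rho(\lambda)}\to1,\qquad \frac{V(\hat\lambda)}{\sigma^2}\to1 .\tag{1.4}$$

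Thus it finds the best amount of smoothing, attains the error predicted by the white noise model, and recovers the precision of the table. Our main result is the following.

**Theorem 5.1.** *Let $m=2$ and $t_i=i/n$. Let $g$ be real analytic on $[0,1]$, with $g''$ and $g'''$ nowhere zero, and suppose that the inverse function of $g'$ is not a polynomial. Fix $\eta>0$. Then (1.4) holds for every sequence $\delta$ with*

$$n^{5/2}\delta\to\infty,\qquad \delta\le n^{-1-\eta}.$$

*Moreover, with $\gamma=g''(0)^2+g''(1)^2$,*

$$\hat\lambda\sim\Big(\frac{\delta^2}{80\gamma n}\Big)^{2/3},\qquad R(\hat\lambda)\sim\frac{3\gamma}{\sqrt2}\Big(\frac{\delta^2}{80\gamma n}\Big)^{5/6}.\tag{1.5}$$

Examples are $\exp t$, $\log(1+t)$, $\sqrt{1+t}$ and $1/(1+t)$. The condition $n^{5/2}\delta\to\infty$ says exactly that the error in (1.5) is of smaller order than the error $\sigma^2$ of the table.

The restrictions on $m$, on the spacing and on the shape of $g$ can be lifted if a small set of functions is excepted. Call the mesh *regular* if the gaps $t_{i+1}-t_i$ lie between two positive constant multiples of $1/n$, and $t_1$ and $1-t_n$ are $O(1/n)$.

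**Theorem 3.1.** *Let $m\ge2$, let the mesh be regular, and let $g\in W_2^{(m)}$ not be a polynomial of degree less than $m$. Suppose that*

$$n^m\delta\to\infty,\qquad n\delta\log^2n\to0 .$$

*For the tables of $g_\alpha(t)=g(t)+\alpha_0+\alpha_1t+\alpha_2t^2$, the limits (1.4) hold in Lebesgue measure on every bounded set of $\alpha\in\mathbb R^3$.*

Testing genericity along a finite-dimensional family is the idea behind prevalence [8]. The scale $\delta=1/n$ in both theorems is a real threshold.

**Theorem 6.1.** *Let $m\ge2$, $t_i=i/n$, and $g\in W_2^{(m)}$ with $g'\ne0$ almost everywhere. If $\delta\to0$ and $n\delta\to\infty$, then $R(\hat\lambda)\sim\sigma^2$, whereas $\min_\lambda R(\lambda)=o(\sigma^2)$.*

In Sect. 2 we reduce (1.4) to two estimates on the error vector. Section 3 proves Theorem 3.1. In Sect. 4 we find the mean square of short sums of rounding errors in an individual table, and in Sect. 5 we deduce Theorem 5.1. Section 6 proves Theorem 6.1. Three lemmas are proved in the Appendix.

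We write $X\ll Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\ll X$. Constants may depend on $m$, $g$, $\eta$ and the mesh constants, and $n$ is always large. The imaginary unit is $\iota$, and $e(u)=\exp(2\pi\iota u)$. The Fourier series of $\psi$ is $\sum_{k\ne0}c_ke(ku)$, with $|c_k|=1/(2\pi|k|)$ and $\sum|c_k|^2=1/12$.

## 2. A Deterministic Criterion for Efficiency

Let the mesh be regular. We have $A(\lambda)=(I+\lambda\Omega)^{-1}$, where $v'\Omega v$ is the minimum of $n\int (f^{(m)})^2$ over the functions $f$ that interpolate $v$. Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $\Omega$. The first $m$ of them vanish. The following facts are standard (compare [19]), and a short proof is in the Appendix.

**Lemma 2.1.** *We have $\omega_j\asymp j^{2m}$ for $m<j\le n$. There is a constant $C$ such that, on each interval $J\subset[0,1]$ of length $h\ge C/n$,*

$$\sup_Jf^2\ll\frac1{nh}\sum_{t_j\in J}f(t_j)^2+h^{2m-1}\int_J(f^{(m)})^2 .\tag{2.1}$$

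*For $n^{-2m}\le\lambda\le1$ we have $\operatorname{Tr}A\asymp\operatorname{Tr}A^2\asymp\lambda^{-1/2m}$ and $A_{ii}\ll\lambda^{-1/2m}/n$. For all $\lambda$ we have $\mu_1\ll\mu_2$.*

We also use that $b^2$ increases with $\lambda$, and that $b^2\le\lambda\int (g^{(m)})^2$ [3, Lemma 4.1].

**Theorem 2.1.** *Let $y=g+\varepsilon$ with $|\varepsilon_i|\le\delta/2$, and suppose that $\min\rho=o(\sigma^2)$. Put*

$$X(\lambda)=\varepsilon'A\varepsilon-\sigma^2\operatorname{Tr}A,\qquad Y(\lambda)=\varepsilon'(I-A)g .$$

*Suppose that, for some fixed $s_0>0$,*

$$\sup_{\lambda\ge s_0n^{-2m}}\frac{|X(\lambda)|+|Y(\lambda)|}{n\rho(\lambda)}\to0 .\tag{2.2}$$

*Then $R/\rho\to1$ uniformly on $[0,\infty]$, and (1.4) holds.*

*Proof.* Put $s=n^{2m}\lambda$ and $\Omega_0=n^{-2m}\Omega$. The spectrum of $\Omega_0$ lies in a fixed interval $[0,C]$.

*Bounded $s$.* Since $\rho\ge\sigma^2(1+Cs)^{-2}$, a minimizer $s^*$ of $\rho$ tends to infinity. Hence $b^2=o(\sigma^2)$ uniformly for bounded $s$. Taking $s=1$ gives $\|\Omega_0g\|^2=o(n\sigma^2)$.

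The linear functionals

$$\phi\mapsto\frac{\varepsilon'\phi(\Omega_0)\varepsilon-\sigma^2\operatorname{Tr}\phi(\Omega_0)}{n\sigma^2}$$

on the continuous functions on $[0,C]$ have norm at most 4. By (2.2) they tend to zero at $\phi(\omega)=(1+s\omega)^{-1}$ for each fixed $s\ge s_0$. These functions span a dense subspace: by analytic continuation in $s$, a measure that annihilates them has all its moments zero. The functionals therefore tend to zero uniformly on compact sets of functions.

It follows that $\hat\sigma^2:=\|\varepsilon\|^2/n\sim\sigma^2$. It also follows, uniformly for $0\le s\le s_1$ with $s_1$ fixed, that $R\sim\rho$ and

$$V=\sigma^2\,\frac{n^{-1}\sum r_j^2}{(n^{-1}\sum r_j)^2}+o(\sigma^2),$$

where the $r_j$ are the eigenvalues of $\Omega_0(I+s\Omega_0)^{-1}$. For $j>m$ we have $r_j\asymp(j/n)^{2m}$, so a fixed proportion of the $r_j$ are less than half their mean. Hence, for some $c=c(s_1)>0$,

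$$V\ge(1+c)\sigma^2\qquad(0\le s\le s_1).\tag{2.3}$$

*The range $s\ge s_0$.* Let a dot denote differentiation in $\log\lambda$, so that $\dot A=-A(I-A)$. By Lemma 2.1 and (2.2), both $\sigma^2\operatorname{Tr}A$ and $\varepsilon'A\varepsilon$ are $O(n\rho)$. Therefore

$$\ddot X\ll n\rho,\qquad \ddot Y\ll\|A\varepsilon\|\,\|(I-A)g\|\ll n\rho .$$

On a unit interval of $\log\lambda$ the function $\rho$ varies by a bounded factor. There $X$ and $Y$ are $o(n\rho)$ and their second derivatives are $O(n\rho)$, so Taylor's formula shows that $\dot X$ and $\dot Y$ are $o(n\rho)$, uniformly. Now

$$X+\dot X=\varepsilon'A^2\varepsilon-\sigma^2\operatorname{Tr}A^2,\qquad \dot Y=\varepsilon'A(I-A)g .$$

Thus $nR=n\rho+X+\dot X-2\dot Y\sim n\rho$, uniformly.

Next, $\|(I-A)y\|^2=\|\varepsilon\|^2+nR-2\varepsilon'A\varepsilon+2Y$. Since $\sigma^2\mu_1\ll\rho$, we obtain, for $\mu_1\le1/2$,

$$V-\hat\sigma^2=\frac{(1+o(1))\rho-\hat\sigma^2\mu_1^2}{(1-\mu_1)^2}=\rho\,\big(1+O(\mu_1)+o(1)\big).\tag{2.4}$$

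This is a pathwise form of [3, Theorem 4.1].

Fix $s_1\ge s_0$ so large that (2.4) gives $V-\hat\sigma^2\ge\rho/2$ for $s\ge s_1$. At $s^*$ it gives $V-\hat\sigma^2\sim\min\rho=o(\sigma^2)$. By (2.3), the minimizer of $V$ has $s>s_1$, and so $\rho(\hat\lambda)\le(2+o(1))\min\rho$. Then $\mu_1(\hat\lambda)\ll\rho(\hat\lambda)/\sigma^2\to0$. A second use of (2.4) gives $\rho(\hat\lambda)\sim\min\rho$ and $V(\hat\lambda)\sim\sigma^2$. ∎

## 3. Tables of a Typical Function

In this section the hypotheses of Theorem 3.1 hold. Give $\alpha_0,\alpha_1,\alpha_2$ independent distributions with density $(\sin\pi x/\pi x)^2$. This density is at most 1 and is positive almost everywhere. It therefore suffices to prove (1.4) in probability.

The Fourier transform of the density is $(1-|\xi|)_+$. Put $u_i=g_\alpha(t_i)/\delta$. For integers $k_r$,

$$E\,e\Big(\sum_rk_ru_{i_r}\Big)=0\quad\text{unless}\quad\Big|\sum_rk_rt_{i_r}^\nu\Big|<\delta\ \text{ for }\nu=0,1,2 .\tag{3.1}$$

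For large $n$, $\delta$ is less than every gap of the mesh. Then (3.1) shows that $(u_i,u_j)$ is uniform modulo 1 for $i\ne j$. So the $\varepsilon_i$ are pairwise independent, with mean 0 and variance $\sigma^2$. This use of a band-limited density is classical in quantization theory [17].

Pairwise independence does not control quadratic forms, and all $n$ errors are functions of only three parameters. The next lemma supplies the missing estimate.

**Lemma 3.1.** *For every real symmetric matrix $M$,*

$$E\big(\varepsilon'M\varepsilon-\sigma^2\operatorname{Tr}M\big)^2\ll\sigma^4\sum_{i,j}M_{ij}^2\Big(1+\frac{n^2\delta}{1+|i-j|}\Big).$$

*Proof.* The diagonal terms are covered by pairwise independence. For the others, expand in $L^2$:

$$\sum_{i<j}M_{ij}\psi(u_i)\psi(u_j)=\sum_{k,l\ne0}c_kc_lZ_{kl},\qquad Z_{kl}=\sum_{i<j}M_{ij}\,e(ku_i+lu_j).$$

By (3.1) with $\nu=0$, terms with different values of $k+l$ are orthogonal. Also

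$$\sum_{k+l=r}|c_kc_l|\ll\frac{\log(2+|r|)}{1+|r|},$$

which is square summable in $r$. It therefore suffices to bound $E|Z_{kl}|^2$ uniformly in $k$ and $l$.

Call two pairs $i<j$ and $i'<j'$ *linked* if, with $x=t_i-t_{i'}$ and $z=t_j-t_{j'}$,

$$|kx+lz|<\delta,\qquad |kx(t_i+t_{i'})+lz(t_j+t_{j'})|<\delta .$$

Only linked pairs contribute to $E|Z_{kl}|^2$. Eliminating $lz$ gives

$$|kx|\,(t_j-t_i+t_{j'}-t_{i'})\le3\delta,$$

so $|x|\le3\delta/(t_j-t_i)$. Given $(i,j)$, there are thus $O(1+n^2\delta/(j-i))$ choices for $i'$. The first inequality then leaves $O(1)$ choices for $j'$. The relation is symmetric, so the inequality $2|M_{ij}M_{i'j'}|\le M_{ij}^2+M_{i'j'}^2$ completes the proof. ∎

*Proof of Theorem 3.1.* All quantities now refer to $g_\alpha$. Take $\lambda=(H/n)^{2m}$ with $H\to\infty$ slowly. Since $n^m\delta\to\infty$, this shows that $\min\rho=o(\sigma^2)$ for each $\alpha$.

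For almost every $\alpha$, the continuous function $g_\alpha$ is not a polynomial of degree less than $m$. Its mean square distance on the mesh from such polynomials is then bounded below. As $\omega_{m+1}\gg1$, we get $b^2\ge c(\alpha)\lambda^2$ for $\lambda\le1$, where $c(\alpha)$ denotes a positive number independent of $n$. With $D=\lambda^{-1/2m}$ and $a=1/(4m+1)$, it follows that

$$n\rho/\sigma^2\ge c(\alpha)(nD^{-4m}+D)\ge c(\alpha)\max(D,n^a)\qquad(n^{-2m}\le\lambda\le1).\tag{3.2}$$

Cover $[2n^{-2m},1]$ by $O(\log n)$ intervals $I_\nu=[\lambda_\nu,2\lambda_\nu]\subset[n^{-2m},1]$. On each of them, any smooth function $Z$ satisfies

$$\sup Z^2\ll\int(Z^2+\dot Z^2)\,d\log\lambda .\tag{3.3}$$

*The term $X$.* For $M=A$ and for $M=A-A^2$, Lemma 2.1 gives $\operatorname{Tr}M^2\ll D$ and $M_{ij}^2\le A_{ii}A_{jj}\ll D^2/n^2$. By Lemma 3.1 and (3.3),

$$E\sup_{I_\nu}X^2\ll\sigma^4(D+D^2n\delta\log n),$$

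with $D$ evaluated at $\lambda_\nu$. Divide by $\sigma^4\max(D,n^a)^2$ and sum over $\nu$. The result is $O(n^{-a}\log n+n\delta\log^2n)$, which tends to zero. By (3.2), $\sup|X|/(n\rho)\to0$ in probability on this range.

*The term $Y$.* Put $B_\nu=I-A(\lambda_\nu)$ and $q(t)=t^2$. Since $m\ge2$,

$$Y=\varepsilon'(I-A)g+\alpha_2\,\varepsilon'(I-A)q .$$

For a fixed vector $v$, pairwise independence and (3.3) give $E\sup_{I_\nu}(\varepsilon'(I-A)v)^2\ll\sigma^2\|B_\nu v\|^2$. So, with probability tending to one,

$$\sup_{I_\nu}|\varepsilon'(I-A)v|\le\sigma\|B_\nu v\|\log n\qquad\text{for all }\nu\text{ and }v\in\{g,q\}.$$

By the triangle inequality, the values of $\alpha_2$ for which $\|B_\nu g_\alpha\|<\|B_\nu q\|/\log^2n$ lie in an interval of length $2/\log^2n$. With probability tending to one, this inequality holds for no $\nu$. Then $\|B_\nu q\|$ and $\|B_\nu g\|$ are both at most $(1+|\alpha_2|)\|B_\nu g_\alpha\|\log^2n$, and hence

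$$|Y|\ll(1+|\alpha_2|)\,\sigma\sqrt{n\rho}\,\log^3n .$$

This is $o(n\rho)$, uniformly, by (3.2).

*The range $\lambda\ge1$.* Here $\rho\ge b^2\ge c(\alpha)$ and $|Y|\le n\delta b$. Also $|X|\le\varepsilon'A(1)\varepsilon+\sigma^2\operatorname{Tr}A(1)$, and the right side has expectation $O(\sigma^2)$.

We have shown that (2.2) holds in probability, with $s_0=2$. Every subsequence thus has a further subsequence along which it holds for almost every $\alpha$. Theorem 2.1 applies along that subsequence, and so (1.4) holds in probability. ∎

## 4. Short Sums of Rounding Errors

In this section and the next, the hypotheses of Theorem 5.1 hold. Put

$$P=\frac1{n\delta},\qquad F(x)=nP\,g(x/n),\qquad z_i=\psi(F(i)),\qquad N_0=n^{1/2}P^{-1/3}.$$

Thus $\varepsilon=\delta z$, $n^\eta\le P\le n^{3/2}$ and $N_0\to\infty$. We shall see that the optimal spline averages over about $N_0$ consecutive entries.

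Extend vectors in $\mathbb C^n$ by zero. For an integer $N\ge1$ define

$$\langle u,v\rangle_N=\sum_{i,j}\Big(1-\frac{|i-j|}N\Big)_+u_i\bar v_j,\qquad \|u\|_N^2=\langle u,u\rangle_N=\frac1N\sum_{x\in\mathbb Z}|u_{x+1}+\dots+u_{x+N}|^2 .$$

If $|u_i|\le v_i$ for all $i$, then $\|u\|_N\le\|v\|_N$.

**Theorem 4.1.** *There is $\tau=\tau(g,\eta)>0$ such that $\|z\|_N^2=(1/12+o(1))\,n$, uniformly for $1\le N\le N_0n^\tau$.*

In other words, a sum of $N$ consecutive rounding errors has the mean square that it would have if the errors were independent.

The Fourier series of $\psi$ is not absolutely convergent, so its harmonics cannot be estimated one at a time. It will be enough, however, to show that *neighbouring* harmonics are nearly orthogonal. Let $E_k=(e(kF(i)))_{i=1}^n$.

**Lemma 4.1.** *There is $\tau=\tau(g,\eta)>0$ with the following property. Put $L=\lceil n^\tau\rceil$ and $K=\lceil N_0^{1/2}\rceil L^2$. Then*

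$$\langle E_k,E_l\rangle_N=n\,\mathbf 1_{k=l}+O(n/L)$$

*uniformly for $N\le N_0L$, $0<|k|,|l|\le K$ and $|k-l|\le2L$.*

The proof is in the Appendix.

*Proof of Theorem 4.1.* Vaaler's theorem ([20]; [4, Theorem A.6]) gives coefficients $c_k^*$ and $d_k$ such that, for all $u$,

$$\Big|\psi(u)-\sum_{0<|k|\le K}c_k^*e(ku)\Big|\le\sum_{|k|\le K}d_ke(ku).$$

Here $|d_k|\le1/K$, $|c_k^*|\le|c_k|$, and $c_k^*\to c_k$ for each $k$ as $K\to\infty$. By continuity the inequality holds for either choice at a tie.

By Lemma 4.1,

$$\Big\|\sum_{0<|k|\le L}c_k^*E_k\Big\|_N^2=n\sum_{0<|k|\le L}|c_k^*|^2+O\Big(\frac{n\log^2n}L\Big)=\Big(\frac1{12}+o(1)\Big)n .$$

The same lemma shows that, for a block $\mathcal B$ of $L$ consecutive nonzero integers in $[-K,K]$ and any coefficients $w_k$,

$$\Big\|\sum_{k\in\mathcal B}w_kE_k\Big\|_N\ll\sqrt{nL}\,\max_{\mathcal B}|w_k| .$$

On the blocks $rL<|k|\le(r+1)L$ we have $c_k^*\ll1/(rL)$. The terms $c_k^*E_k$ with $L<|k|\le K$ therefore have total norm $O(\sqrt{n/L}\,\log n)$. The majorant has norm

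$$\ll\frac{\sqrt{nN}}K+\frac KL\cdot\frac{\sqrt{nL}}K\ll\sqrt{n/L},$$

where the first term comes from $k=0$. Both contributions are $o(\sqrt n)$. ∎

## 5. Optimal Properties of GCV for an Individual Table

Write $h=\lambda^{1/4}$, $H=nh$ and $d(i)=\min(i-1,n-i)$. Let $\Delta$ be the central second difference. The next lemma is a discrete form of the equivalent kernel of Silverman [15] and the boundary bias of Rice and Rosenblatt [14]. We prove the version that we need in the Appendix.

**Lemma 5.1.** *There are constants $H_0,\kappa>0$ such that the following hold for $H_0\le H\le n/H_0$.*

(a) *There is an even sequence $(a_j)$, with $|a_j|+H^2|\Delta a_j|\ll H^{-1}\exp(-\kappa|j|/H)$, such that*

$$A_{ij}=a_{i-j}+O\big(H^{-1}\exp(-\kappa(d(i)+d(j))/H)\big).$$

(b) *We have $\sum_i|((I-A)g)_i|\ll nh^3$, and*

$$b^2=2^{-3/2}\gamma h^5\,\big(1+O(h+H^{-1})\big),\qquad \mu_2=\tfrac34\,2^{-3/2}H^{-1}\big(1+O(h+H^{-1})\big).$$

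*Proof of Theorem 5.1.* Enlarge $H_0$ so that the relative errors in (b) are at most $1/2$. On the range of the lemma,

$$\rho=2^{-3/2}\Big(\gamma h^5+\frac{\delta^2}{16nh}\Big)\big(1+O(h+H^{-1})\big).\tag{5.1}$$

Below that range $\rho\gg\sigma^2$, and above it $\rho\ge b^2\gg1$. The main term of (5.1) is least at $h_*=(\delta^2/80\gamma n)^{1/6}$, and $nh_*\asymp N_0$. Hence

$$\min\rho\sim\frac{3\gamma}{\sqrt2}h_*^5\asymp\frac{\delta^2}{N_0}=o(\sigma^2).$$

We verify (2.2) with $s_0=H_0^4$.

*The term $Y$.* On the range of the lemma,

$$|Y|\ll\delta nh^3=(n\delta)^{1/3}(nh^5)^{2/3}(\delta^2/h)^{1/3}\ll(n\delta)^{1/3}\,n\rho .$$

For $H\ge n/H_0$ we have $|Y|\le n\delta b\ll\delta\,n\rho$.

*The term $X$.* Put $H_1=N_0\log n$, and first let $H_0\le H\le H_1$. Two summations by parts give $a_j=\sum_{N\ge1}(\Delta a_N)(N-|j|)_+$. Consequently

$$\sum_{i,j}a_{i-j}z_iz_j-\frac{na_0}{12}=\sum_{N\ge1}N\,(\Delta a_N)\Big(\|z\|_N^2-\frac n{12}\Big).$$

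Since $\sum N|\Delta a_N|\ll1/H$, Theorem 4.1 shows that the terms with $N\le N_0n^\tau$ contribute $o(n/H)$. The other terms are smaller in total than any power of $n$, because $\|z\|_N^2\le nN$ and $N/H\ge n^\tau/\log n$.

The remainder in (a) contributes $O(H)$ to $z'Az$ and $O(1)$ to $\operatorname{Tr}A$. Both are $o(n/H)$, because $H^2\le nP^{-2/3}\log^2n=o(n)$. Thus $X=o(\delta^2n/H)=o(n\rho)$, uniformly.

For $H\ge H_1$, use the fact that $\varepsilon'A\varepsilon$ and $\operatorname{Tr}A$ decrease with $\lambda$. It gives $X\ll\delta^2n/H_1=o(n\min\rho)$.

Theorem 2.1 now yields (1.4) and $\rho(\hat\lambda)\sim\min\rho$. By (5.1), the last relation forces $\hat\lambda^{1/4}\sim h_*$. This proves (1.5). ∎

## 6. Coarsely Rounded Tables

When $n\delta\to\infty$ the table is a staircase with long steps, and GCV takes the staircase for the signal.

*Proof of Theorem 6.1.* Divide $[0,1]$ into equal blocks of length $\ell\asymp\delta^{7/8}$. Fix $\theta>0$ and consider a block on which $|g'|\ge\theta$. The sequence $g(t_i)/\delta$ is monotone there and crosses a number of unit intervals that tends to infinity. Within each unit interval its steps tend to zero, and they are equal up to a factor $1+o(1)$, because $g'$ is uniformly continuous. So the sequence is asymptotically equidistributed modulo 1, uniformly over such blocks. The closed set $\{g'=0\}$ is null, so the other blocks hold an arbitrarily small proportion of the mesh when $\theta$ is small.

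Let a bar denote replacement of a vector by its block averages. Equidistribution gives

$$\|\varepsilon\|^2\sim n\sigma^2,\qquad\|\bar\varepsilon\|^2=o(n\delta^2),\qquad\sum_i(y_{i+1}-y_i)^2=o(n\delta^2).\tag{6.1}$$

For the last relation, note that $|y_{i+1}-y_i|\le\delta$, and that $y_{i+1}=y_i$ unless $g(t_i)/\delta$ is within $O(1/n\delta)$ of a half-integer.

*The error of GCV.* Let $\Theta$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The function $y_1+\sum_i(y_{i+1}-y_i)\Theta(nt-i)$ interpolates the data. Using it as a competitor at $\lambda=n^{-2m}$ gives

$$\|(I-A)y\|^2\ll\sum_i(y_{i+1}-y_i)^2 .$$

At this $\lambda$ we have $1-\mu_1\gg1$, by Lemma 2.1. Hence

$$n^{-1}\|(I-A(\hat\lambda))y\|^2\le V(\hat\lambda)\le V(n^{-2m})=o(\delta^2).$$

It follows that $R(\hat\lambda)\sim\|\varepsilon\|^2/n\sim\sigma^2$.

*The best error.* Take $\lambda=h^{2m}$ with $h=\delta^{3/4}$. Then $b^2\ll\lambda=o(\delta^2)$. Let $f$ be the smoothing spline of $\varepsilon$, and put

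$$S=\varepsilon'A\varepsilon=\varepsilon'f=\|f\|^2+n\lambda\int(f^{(m)})^2 .$$

Summing (2.1) over intervals gives $\int f^2\ll S/n$. The interpolation inequality

$$h^2\int f'^2\ll\int f^2+h^{2m}\int(f^{(m)})^2$$

then gives $\|f-\bar f\|^2\ll n\ell^2\int f'^2\ll(\ell/h)^2S$. Therefore

$$S=\bar\varepsilon'f+\varepsilon'(f-\bar f)\ll\big(\|\bar\varepsilon\|+\delta\sqrt n\,\ell/h\big)\sqrt S .$$

By (6.1), $S=o(n\delta^2)$. Thus $R(\lambda)\le2b^2+2S/n=o(\sigma^2)$. ∎

## 7. Conclusions

GCV does not require random errors. Under the hypotheses of Theorem 5.1 it is asymptotically optimal for every sequence of rounded tables, and the white noise model predicts its error with the correct constant.

For equal spacing and a typical function, Theorems 3.1 and 6.1 place the transition from efficiency to failure at $\delta=1/n$, up to a factor $\log^2n$. Theorem 6.1 applies here because $g_\alpha'\ne0$ almost everywhere for almost every $\alpha$. In terms of the table, successive entries should differ by many units in the last place. We have not determined what happens inside the transition.

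An analogue of Theorem 5.1 for all $m$ would need much stronger arithmetic. Smoothing preserves the mean of the data, so $R(\lambda)\ge(n^{-1}\sum\varepsilon_i)^2$. Take $g(t)=1/(1+t)$ and $\delta=n/x$, with $x$ a fixed power of $n$ greater than the second. Efficiency for all large $m$ would give

$$\sum_{n<j\le2n}\psi(x/j)\ll n^{1/2+\epsilon}\qquad\text{for every }\epsilon>0 .$$

This is square-root cancellation in sums of the kind that occur in Dirichlet's divisor problem.

## Appendix

### A.1. Proof of Lemma 2.1

On $J$, write $f$ as a Taylor polynomial $p$ of degree less than $m$, plus a remainder whose square is $O(h^{2m-1}\int_J(f^{(m)})^2)$. By Markov's inequality for polynomials, $|p|\ge\frac12\sup_J|p|$ on a subinterval of length $\gg h$. If $C$ is large, this subinterval contains $\gg nh$ mesh points. This proves (2.1).

We have

$$A_{ii}=\max_f\frac{f(t_i)^2}{\sum_jf(t_j)^2+n\lambda\int(f^{(m)})^2}.$$

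So (2.1) with $h=\lambda^{1/2m}$ gives the bound on $A_{ii}$. If $h<C/n$, use $A_{ii}\le1$.

Now divide $[0,1]$ into $q\le n$ equal intervals. Impose the $mq$ conditions that $f,\dots,f^{(m-1)}$ vanish at their left endpoints. Taylor's formula gives $n^{-1}\sum f(t_j)^2\ll q^{-2m}\int(f^{(m)})^2$. By the minimax principle, $\omega_{mq+1}\gg q^{2m}$ when $mq<n$.

Conversely, $q$ disjoint smooth bumps of width $1/q$ show that $\omega_q\ll q^{2m}$ when $q/n$ is below a small constant. Disjoint bumps of width $\asymp1/n$ about the mesh points show that $\omega_n\ll n^{2m}$. Hence $\omega_j\asymp j^{2m}$ for $j>m$. The statements on traces follow by summation. ∎

### A.2. Proof of Lemma 4.1

Let $\|x\|_{\mathbb T}$ be the distance from $x$ to the nearest integer. We use three classical estimates for a sum $S=\sum e(f(i))$ over the integers of an interval.

**(E1)** [4, Theorem 2.1] If $f'$ is monotone and $\|f'\|_{\mathbb T}\ge\Lambda>0$, then $S\ll1/\Lambda$.

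**(E2)** [18, Theorems 5.9 and 5.13] Let the interval have length at most $T$, where $T\ge1$. Let $q\ge2$, $J=2^{q-1}$ and $0<\Lambda\le|f^{(q)}|\le C_1\Lambda$. Then

$$S\ll C_1^{2/J}\,T\Lambda^{1/(2J-2)}+T^{1-2/J}\Lambda^{-1/(2J-2)} .$$

**(E3)** [4, Lemma 3.6] Suppose that $|f''|\asymp\Lambda$, $f'''\ll\Lambda/n$ and $f^{(4)}\ll\Lambda/n^2$ on $[1,n]$. Define $x_p$ by $f'(x_p)=p$. Then, with the sign of $f''$,

$$S=e(\pm\tfrac18)\sum_{p\in f'([1,n])\cap\mathbb Z}\frac{e(f(x_p)-px_p)}{|f''(x_p)|^{1/2}}+O\big(\Lambda^{-1/2}+\log(2+n\Lambda)\big).$$

Put $\beta=P/n$, $j=k-l$ and $Q=|l|$. The hypotheses on $g$ give

$$|F''|\asymp\beta,\qquad|F'''|\asymp\beta/n,\qquad F^{(4)}\ll\beta/n^2 .$$

Note also that $N_0^3\beta=n^{1/2}$.

Write $X\preceq Y$ if $X\ll L^CY$ with an absolute exponent $C$. The implied constant may depend on $\tau$, so logarithms are absorbed. Thus

$$|j|\preceq1,\qquad |k|\preceq Q\preceq|k|,\qquad N\preceq N_0,\qquad Q\preceq N_0^{1/2}.$$

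It suffices to show that the error in the lemma is $\preceq n^{1-c}$, with $c>0$ depending only on $g$ and $\eta$. We then choose $\tau$ small. Put $c_0=1/60$.

**Case 1: $k=l$.** Lag zero contributes $n$. At lag $v$, $1\le v<N$, the phase $f(x)=k(F(x+v)-F(x))$ has $|f'|\asymp Qv\beta$ and $|f''|\asymp Qv\beta/n$. Use (E1) if $Qv\beta$ is below a small constant, and (E2) with $q=2$ otherwise. The sum at this lag is $\ll(Qv\beta)^{-1}+(QvP)^{1/2}$. The total error is

$$\preceq n/P+(QN^3P)^{1/2}\preceq n^{1-\eta}+n^{7/8}.$$

**Case 2: $k\ne l$ and $QN_0\beta\le n^{-c_0}$.** Let $\mathcal F_N$ be the Fejér kernel on $[-\frac12,\frac12]$. It is nonnegative, has integral 1, and has supremum and total variation $O(N)$. We have

$$\langle E_k,E_l\rangle_N=\int\mathcal F_N\,S_k\overline{S_l}\,d\theta,\qquad S_k(\theta)=\sum_{i=1}^ne(kF(i)-i\theta).$$

Let $g^*$ be the Legendre transform of $g$, defined by $g^*(g'(t))=tg'(t)-g(t)$. It is analytic on $g'([0,1])$. Its derivative is the inverse function of $g'$, so it is not a polynomial. The Legendre transform of $F$ is $G(\xi)=nP\,g^*(\xi/P)$, and

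$$|G''|\asymp1/\beta,\qquad G'''\ll1/(\beta P).$$

By (E3),

$$S_k(\theta)=e(\pm\tfrac18)\sum_p\Big|\frac{G''(\xi)}k\Big|^{1/2}e(-kG(\xi))+O(\beta^{-1/2}+\log n),\qquad\xi=\frac{p+\theta}k .$$

At the cost of $O(1)$ terms, which the error absorbs, we sum only over those $p$ with $[p-\frac12,p+\frac12]\subset kF'([1,n])$. The range of $p$ is then independent of $\theta$. Do the same for $S_l$, with $\xi'=(p'+\theta)/l$.

By Case 1, $\int\mathcal F_N|S_k|^2\preceq n$, and likewise for $l$. By the Cauchy–Schwarz inequality, the errors just made contribute $\preceq nP^{-1/2}$. It remains to bound

$$\sum_{p,p'}\int\mathcal F_N\,w\,e(\Psi)\,d\theta,\qquad\Psi=lG(\xi')-kG(\xi),\quad w=\Big|\frac{G''(\xi)G''(\xi')}{kl}\Big|^{1/2}.\tag{A.1}$$

The function $|G''|$ is monotone. Hence $w$ has supremum and total variation $\preceq1/(Q\beta)$ whenever $\xi$ and $\xi'$ move monotonically.

Put $r=kp'-lp$, so that

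$$\xi'-\xi=\frac{r+j\theta}{kl}.$$

The pairs $(p,p')$ with a given $r$ form at most $\gcd(k,l)\le|j|$ progressions $(p_0+kt,\,p_0'+lt)$. In each of them $t$ runs over the integers of an interval of length $O(P)$.

*Terms with $|r|>|j|$.* Here $\Psi_\theta=G'(\xi')-G'(\xi)$ has modulus $\asymp|r|/(|kl|\beta)$. Moreover,

$$\Psi_{\theta\theta}=\frac{jG''(\xi')}{kl}+\frac{G''(\xi')-G''(\xi)}k\ll|\Psi_\theta| .$$

One integration by parts bounds the integral in (A.1) by $\preceq NQ/|r|$. There are $\preceq P$ pairs for each $r$, and $r\ll|kl|P$. These terms therefore total

$$\preceq PNQ=nQN\beta\preceq n^{1-c_0}.$$

*Terms with $|r|\le|j|$.* There are $\preceq1$ progressions. Fix one of them and fix $\theta$, and regard $\Psi$ as a function of $t$. Both $\xi$ and $\xi'$ have derivative 1 in $t$, and $|l(\xi'-\xi)|\le2|j|$. For each fixed $q$,

$$\Psi^{(q)}(t)=-jnP^{1-q}\big[g^{*(q)}(\xi/P)+O(1/P)\big].$$

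Take the least $q\ge3$ with $|j|nP^{1-q}\le P^{-1}$. Then $|j|nP^{1-q}\ge P^{-2}$ and $q\le3+2/\eta$.

The analytic function $g^{*(q)}$ is not identically zero, so it has finitely many zeros, each of finite order. After we discard $O(P^{1-c_1})$ values of $t$, there remain $O(1)$ intervals on which $|g^{*(q)}(\xi/P)|\ge P^{-1/8}$. Here $c_1=c_1(g,\eta)\in(0,1)$. On these intervals (E2) applies with

$$T\asymp P,\qquad C_1\ll P^{1/8},\qquad P^{-17/8}\ll\Lambda\ll P^{-9/8}.$$

The two exponents of $P$ that result are

$$1+\frac1{4J}-\frac{9}{16(J-1)}\qquad\text{and}\qquad1-\frac2J+\frac{17}{16(J-1)} .$$

Both are less than 1, since $J\ge4$. So every partial sum of $e(\Psi(t))$ is $O(P^{1-c_2})$, with $c_2=c_2(g,\eta)>0$. Sum by parts in $t$ and integrate against $\mathcal F_N$. These terms contribute

$$\preceq P^{1-c_2}/\beta=nP^{-c_2}\le n^{1-c_2\eta}.$$

**Case 3: $k\ne l$ and $QN_0\beta>n^{-c_0}$.** Since $\beta=n^{1/2}N_0^{-3}$ and $Q\preceq N_0^{1/2}$, the assumption gives $N_0\preceq n^{1/3+2c_0/3}$. Put $U=\lfloor n^{1/6-c_0}N_0\rfloor$. Then $N\le U$ for small $\tau$, and

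$$QN_0\preceq Un^{2c_0},\qquad\frac1\beta\preceq Un^{3c_0},\qquad\frac1{Q\beta}\le N_0n^{c_0},\qquad\frac{U^3\beta}n\le n^{-3c_0},\qquad UN\preceq n^{7/8}.\tag{A.2}$$

Averaging over translates gives

$$\langle E_k,E_l\rangle_N=\frac1U\sum_{x=N}^{n-U-N}B(x)+O(UN),\tag{A.3}$$

where

$$B(x)=\sum_{u=1}^U\sum_{|v|<N}\Big(1-\frac{|v|}N\Big)e(\Phi),\qquad\Phi=kF(x+u)-lF(x+u+v).$$

*Reduction to a quadratic phase.* Put $\beta_x=F''(x)$. By Taylor's formula, $\Phi$ is the sum of an affine function of $(u,v)$, the form $\frac12\beta_x(ku^2-l(u+v)^2)$, and a remainder $\chi$. We have

$$\Phi_{uuu}\ll|j|\beta/n+QN\beta/n^2\preceq\beta/n,$$

and the other third derivatives are $O(Q\beta/n)$. By (A.2),

$$\chi_u\preceq\frac{(U^2+QUN)\beta}n\preceq\frac1U,\qquad\chi_v\preceq\frac{QU^2\beta}n\preceq\frac1N,\qquad\chi_{uv}\preceq\frac{QU\beta}n\preceq\frac1{UN}.$$

Summation by parts in both variables removes the factor $(1-|v|/N)e(\chi)$. Thus $|B(x)|$ is $\preceq$ the largest modulus of the sum with purely quadratic phase over a subrectangle.

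*Differencing.* Square such a sum, and let $(u',v')$ be the difference of the two points of summation. The inner sums are geometric, and we get

$$|B(x)|^2\preceq\sum_{|u'|<U}\ \sum_{|v'|<2N}\min\Big(U,\frac1{\|\beta_x(ju'-lv')\|_{\mathbb T}}\Big)\min\Big(2N,\frac1{\|\beta_xl(u'+v')\|_{\mathbb T}}\Big).$$

The integer $ju'-lv'$ has modulus at most $T_1=2LU+2QN\preceq Un^{2c_0}$. When it is fixed, $(u',v')$ runs over a progression of at most $4N$ terms, with step $(l,j)/\gcd(k,l)$. Along this progression $l(u'+v')$ has step $\pm Q_1$, where $Q_1=|kl|/\gcd(k,l)$. Note that $Q^2\preceq Q_1\preceq Q^2$.

For a positive integer $W$ define

$$Z(\xi,T,W)=\sup_\theta\sum_{|t|\le T}\min\big(W,\|t\xi+\theta\|_{\mathbb T}^{-1}\big).$$

We have shown that

$$|B(x)|^2\preceq Z(\beta_x,T_1,U)\,Z(Q_1\beta_x,4N,2N).\tag{A.4}$$

*Averaging over $x$.* Dividing the circle into $W$ equal arcs gives

$$Z(\xi,T,W)\ll W\log(2W)\;\#\{|t|\le2T:\|t\xi\|_{\mathbb T}\le1/W\}.$$

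For an integer $\nu\ge1$, the function $\nu F''$ is monotone, with derivative of modulus $\asymp\nu\beta/n$. Hence

$$\#\{0\le x\le n:\|\nu\beta_x\|_{\mathbb T}\le1/W\}\ll(\nu\beta+1)\Big(\frac n{W\nu\beta}+1\Big).$$

For each factor $Z(p\beta_x,T,W)$ in (A.4), where $p$ is 1 or $Q_1$, it follows that

$$\frac1n\sum_xZ(p\beta_x,T,W)\preceq W+T+\frac1{p\beta}+T\cdot\frac{WTp\beta+W}n .$$

In both instances the last fraction is $\preceq1$. Indeed, by (A.2),

$$WTp\beta/n\preceq U^2n^{4c_0}\beta/n\le n^{c_0}/U\le1 .$$

By (A.2) again, the first factor in (A.4) has mean $\preceq Un^{3c_0}$, and the second has mean $\preceq N_0n^{c_0}\preceq Un^{2c_0-1/6}$. The Cauchy–Schwarz inequality in (A.3) now gives

$$\langle E_k,E_l\rangle_N\preceq n^{1+(5c_0-1/6)/2}+n^{7/8}\preceq n^{23/24}.$$

This completes the proof. ∎

### A.3. Proof of Lemma 5.1

Use the coordinate $x=nt$. Let $c_i$ now denote the second derivative at $x=i$ of the smoothing spline of a vector $v$. The equations of Reinsch [13] are

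$$(v-Av)_i=H^4\Delta c_i\quad(1\le i\le n),\qquad\mathcal Lc_i=\Delta v_i\quad(2\le i\le n-1),$$

where $\mathcal L=1+\Delta/6+H^4\Delta^2$ and $c_0=c_1=c_n=c_{n+1}=0$. The system for $c$ is positive definite, so its solution is unique.

*The fundamental solution.* Factor $\mathcal L=H^4(\Delta-w)(\Delta-\bar w)$, where $w=\iota H^{-2}(1+O(H^{-2}))$. The root of $\vartheta+\vartheta^{-1}-2=w$ inside the unit circle is

$$\vartheta=\exp(-\zeta/H),\qquad\zeta=\zeta_0+O(H^{-2}),\quad\zeta_0=(1+\iota)/\sqrt2 .$$

By partial fractions, the decaying fundamental solution of $\mathcal L$ on $\mathbb Z$ is

$$\Gamma_j=\operatorname{Re}(C_0\vartheta^{|j|}),\qquad C_0=\frac2{H^4(w-\bar w)(\vartheta-\vartheta^{-1})}=\frac{\zeta_0+O(H^{-2})}{2H}.$$

It satisfies $\sum\Gamma_j=1$. The equation $\mathcal L\Gamma_1=0$ shows that $\Gamma_j=\operatorname{Re}(C_0\vartheta^j)$ also at $j=-1$. By this and symmetry, the differences of $\Gamma$ of order $r\le3$ are $O(H^{-1-r}\exp(-\kappa|j|/H))$ for all $j$.

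*The boundary correction.* Extend $v$ to a finitely supported sequence on $\mathbb Z$, and put $c^\infty=\Gamma*\Delta v$. We seek

$$c_i=c_i^\infty+\operatorname{Re}(C_1\vartheta^{i-1})+\operatorname{Re}(C_2\vartheta^{n-i}).$$

The added terms are annihilated by $\mathcal L$. They contribute

$$\operatorname{Re}C_1,\quad-\operatorname{Re}(\zeta_0C_1),\quad\operatorname{Re}C_2,\quad-\operatorname{Re}(\zeta_0C_2)$$

to the four boundary quantities $c_1$, $H(c_1-c_0)$, $c_n$, $H(c_n-c_{n+1})$, up to errors $O((h+H^{-1})(|C_1|+|C_2|))$. For large $H_0$ this real linear system has a bounded inverse. So the boundary conditions can be met, with $|C_1|+|C_2|$ at most a constant times the largest boundary quantity of $c^\infty$.

*Proof of (a).* Let $v$ be the $j$th unit vector. Then $c_i^\infty=\Delta\Gamma_{i-j}$, and

$$H^4\Delta c_i^\infty=\mathbf 1_{i=j}-a_{i-j},\qquad a=\Gamma+\Delta\Gamma/6 .$$

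The sequence $a$ has the stated bounds. Also $|C_1|+|C_2|\ll H^{-3}\exp(-\kappa d(j)/H)$. The operator $H^4\Delta$ multiplies each exponential by $H^4w=O(H^2)$, which proves (a).

*Proof of (b).* Put

$$\varphi(u)=\operatorname{Re}\big((1+\iota)\exp(-\zeta_0u)\big),\qquad\int_0^\infty\varphi^2=\frac{3\sqrt2}4,\qquad\int_0^\infty(\varphi'')^2=2^{-3/2}.$$

Then $a_j=2^{-3/2}H^{-1}\varphi(|j|/H)+O(H^{-2}\exp(-\kappa|j|/H))$. By (a), $\operatorname{Tr}A^2=n\sum_ja_j^2+O(1)$. This gives the formula for $\mu_2$.

Finally, extend $g$ to a compactly supported $C^4$ function on the line, and take $v_i=g(i/n)$. Since $\sum|\Gamma_j|\ll1$ and $\sum|j\Gamma_j|\ll H$,

$$c_i^\infty=n^{-2}\big(g''(i/n)+O(h)\big),\qquad c_{i+1}^\infty-c_i^\infty\ll n^{-3},\qquad H^4\Delta c_i^\infty\ll h^4 .$$

The boundary conditions give $C_1=-n^{-2}\big((1+\iota)g''(0)+O(h+H^{-1})\big)$, and the same for $C_2$ with $g''(1)$. Therefore

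$$((I-A)g)_i=-h^2\Big[g''(0)\varphi''\Big(\frac{i-1}H\Big)+g''(1)\varphi''\Big(\frac{n-i}H\Big)\Big]+O\Big(h^2(h+H^{-1})\exp\Big(\!-\frac{\kappa d(i)}H\Big)+h^4\Big).$$

Summing the absolute values gives the bound $O(nh^3)$. Summing the squares gives the formula for $b^2$. ∎
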